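\documentclass[10pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,bm,cite,fullpage,parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\ebm{{\bm{e}}}
\def\vbm{{\bm{v}}}
\def\hbm{{\bm{h}}}
\def\rbm{{\bm{r}}}
\def\Abm{{\bm{A}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}}
\def\Ccal{{\mathcal{C}}}
\def\Hcal{{\mathcal{H}}}
\def\Kcal{{\mathcal{K}}}
\def\Ncal{{\mathcal{N}}}
\def\Pcal{{\mathcal{P}}}
\def\Rcal{{\mathcal{R}}}
\def\proj{\mathsf{proj}}

\title{Edge-Net: Minimax-Optimal Stochastic Unfolding for\\Limited-Angle Tomography of Piecewise Polynomial Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic deep unfolding networks such as SGD-Net read only a few random measurements in each layer. It is not known how accurately they can reconstruct an image from incomplete computed tomography (CT) data. We answer this question for piecewise polynomial images with smooth, separated edges and with jumps bounded away from zero. We show that fan-beam CT over any circular arc shorter than $180^\circ$ is Lipschitz stable on this infinite-dimensional class, although it is not even H\"older stable on its convex hull. We then construct \emph{Edge-Net}, an unfolded network with a hand-designed nonconvex prior. With one random view per layer, it converges geometrically to a floor set by the noise and the view spacing, at a rate independent of the number of views. With one random ray per layer, it attains, up to a constant, the minimax error over all methods that read equally many rays, including adaptive ones. The results extend to cone-beam CT with a small patch of sources. The upper bounds also cover short helical arcs under a generic transversality condition. The constants come from compactness and are not explicit.
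\end{abstract}

\section{Introduction}

Many tomographic systems can illuminate an object only from a narrow range of directions. The resulting \emph{limited-angle} problem has a unique solution, but it is exponentially ill-conditioned~\cite{Davison1983, Natterer1986}. Microlocal analysis locates the difficulty at the edges to which no measured ray is tangent. Such edges are called \emph{invisible}~\cite{Quinto1993}, and they are commonly treated as information that must be filled in by a prior~\cite{Bubba.etal2019}.

\emph{Deep unfolding} combines a nonlinear prior with layers that enforce consistency with the data~\cite{Adler.Oktem2018}. Liu \emph{et al.}~\cite{Liu.etal2021} introduced SGD-Net, in which each such layer uses only a random minibatch of the views. They observed that it matches the batch network in fan-beam CT, and proved that its training approaches a stationary point of the batch loss up to an error controlled by the minibatch size. This leaves open the question that motivates the method: how many measurements must a stochastic network read to reconstruct as well as the best batch method? An answer requires a stability estimate for the actual measurement operator on the actual set of images. For limited-angle data, we know of no Lipschitz estimate on a class of images with free-form edges.

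This paper proves such an estimate and uses it to answer the question. We consider piecewise polynomial images with smooth, separated edges and non-vanishing jumps. Theorem~\ref{Thm:Stability} shows that the whole image, including its invisible edges, depends on the data in a Lipschitz fashion. We then construct \emph{Edge-Net}, a stochastic unfolded network with minibatch size one. Theorem~\ref{Thm:Views} shows that it reaches the noise level $\eta$ of a sufficiently dense scan after reading $O(\log(1/\eta))$ views. Theorems~\ref{Thm:Rays} and~\ref{Thm:Lower} determine the minimax error for any budget of noisy rays, with no logarithmic gap, and show that Edge-Net attains it in a single pass. All four theorems apply to fan-beam CT over an arbitrarily short arc. The conditions needed in three dimensions are given in Section~\ref{Sec:Geometries}. The prior in Edge-Net is constructed rather than trained, so our results describe what stochastic unfolding can achieve, and not what a particular training procedure finds.

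\section{Background}

\subsection{Tomography with incomplete data}

Let $\Omega \subset \R^d$, $d \geq 2$, be an open ball and $\Sph$ the unit sphere. The source positions are $a(\theta) \in \R^d \setminus \overline{\Omega}$, where $\theta \in \Theta = [0,1]^m$. For an image $\xbm$ supported in $\Omega$, the \emph{view} $\theta$ and its adjoint are
\begin{equation}
(\Abm_\theta \xbm)(\omega) = \int_0^\infty \xbm(a(\theta) + r\omega)\, dr
\quad\text{and}\quad
(\Abm_\theta^\ast \psi)(z) = \frac{\psi(\omega_\theta(z))}{|z - a(\theta)|^{d-1}},
\end{equation}
where $\omega \in \Sph$ and $\omega_\theta(z) = (z-a(\theta))/|z-a(\theta)|$. We call the pair $(\theta, \omega)$ a \emph{ray}. The operators $\Abm_\theta : L^2(\Omega) \to L^2(\Sph)$ are uniformly bounded and strongly continuous in $\theta$. Unlabeled norms are Hilbert space norms, and $\|\Abm\xbm\|^2 = \int_\Theta \|\Abm_\theta \xbm\|^2 d\theta$. Any arc of sources determines $\xbm$ uniquely~\cite{Hamaker.etal1980}, so the issue is stability.

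\subsection{Stochastic deep unfolding}

Let $g_\theta(\xbm) = \frac{1}{2}\|\Abm_\theta\xbm - \ybm_\theta\|^2$ be the data-fidelity term of one view. A batch network evaluates $\nabla g_\theta$ for all $I$ acquired views in each of its $Q$ steps, while SGD-Net draws $B \ll I$ of them~\cite{Liu.etal2021}. Tang \emph{et al.}~\cite{Tang.etal2021} proved geometric convergence of a related network whose prior is an approximate projection. Their result assumes a restricted eigenvalue condition with a condition number below two, which they verify for Gaussian measurements. We prove a condition of this kind for the X-ray transform, in a metric on the edges rather than on the pixels, and we need no restriction on its constant. The convergence argument then follows that of the randomized Kaczmarz method~\cite{Strohmer.Vershynin2009}, combined with a tangential cone condition~\cite{Hanke.etal1995}.

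\subsection{Using edges as image priors}

Reconstruction by moving edges is an established idea. It underlies level-set methods~\cite{Ramlau.Ring2007} and DART~\cite{Batenburg.Sijbers2011}, which is reported to work well over small angular ranges. Convex bodies can be estimated consistently from four suitable views~\cite{Gardner.Kiderlen2007}. General Lipschitz stability results are available when the images form a finite-dimensional manifold~\cite{Alberti.etal2023}, with constants that depend on the manifold and may blow up with its dimension.

The closest quantitative results concern cartoon images and the full angular range. Cand\`es and Donoho~\cite{Candes.Donoho2002} showed that, in white noise of level $\epsilon$, the optimal squared $L^2$ error for $C^2$ edges has exponent $4/5$. Alberti \emph{et al.}~\cite{Alberti.etal2024} obtained an $L^2$ error of order $\eta^{1/2}$ from about $\eta^{-2}$ random views with noise of size $\eta$. Their classes allow general smooth intensities and are larger than ours. On our class we obtain both accuracies from an arbitrarily short arc, the second from $O(\log(1/\eta))$ views.

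\section{Proposed Method}

Edge-Net uses the backprojected residual to move the edges of the current image. A ray that \emph{crosses} an edge measures its displacement, whether or not the edge is visible. The displacements at different crossings of one ray can cancel, but parallax prevents this cancellation from persisting as the source moves.

\subsection{Image model and templates}
\label{Sec:Model}

Fix integers $\alpha \geq 2$ and $D \geq 0$, and a number $\rho \in (0,1)$. An \emph{edge set} is a nonempty set $\Gamma = \{\varphi = 0\} \subset \Omega$, where
\begin{equation}
\label{Eq:LevelSet}
\|\varphi\|_{W^{\alpha,\infty}(\Omega)} \leq 1/\rho, \qquad |\varphi| + |\nabla\varphi| \geq \rho \ \text{ in } \Omega, \qquad |\varphi| \geq \rho \ \text{ on } \partial\Omega.
\end{equation}
The class $\Pcal$ consists of the images with the following properties for some edge set $\Gamma$. The image vanishes on the component of $\Omega\setminus\Gamma$ next to $\partial\Omega$. On every other component it is a polynomial of degree at most $D$ with coefficients bounded by $1/\rho$. Its jump has magnitude at least $\rho$ at every point of $\Gamma$. The number, nesting, shapes, and intensities of the regions are all unknown.

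Near a reference image $\xbm^\circ \in \Pcal$ with edge set $\Gamma^\circ$, we use the following coordinates (see Lemma~\ref{Lem:Templates}). There are a smooth closed hypersurface $M$, possibly disconnected, and a smooth embedding $\Xi : M \times [-1,1] \to \Omega$ in which $\Gamma^\circ$ is the graph of a function $u^\circ$ with $|u^\circ| \leq 1/2$. For $u$ near $u^\circ$, let $X_u(s) = \Xi(s,u(s))$ and $\Gamma_u = X_u(M)$. Let $\xbm_\vbm$, with $\vbm = (u,p)$, be the image with edges $\Gamma_u$ and vector of polynomial coefficients $p$. We regard $\vbm$ as an element of $\Hcal = L^2(M) \times \R^{\dim p}$ and constrain it to the compact convex set
\begin{equation}
\Kcal = \left\{ (u,p) \;:\; \|u - u^\circ\|_{C^1} \leq \varepsilon, \ \ |p - p^\circ| \leq \varepsilon, \ \ \|u\|_{W^{\alpha,\infty}} \leq \Lambda \right\}.
\end{equation}
Let $Z$ be the compact set of rays that are tangent to $\Gamma^\circ$ somewhere. We discard the rays near $Z$ with the mask
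\begin{equation}
\chi_\theta(\omega) = \min\left\{1, \max\left\{0, \kappa^{-1}\mathrm{dist}((\theta,\omega), Z) - 1\right\}\right\}.
\end{equation}
A \emph{template} is a choice of $\xbm^\circ$, $\Xi$, $\Lambda$, $\kappa$, and $\varepsilon$. Edge-Net stores finitely many templates. Their number does not depend on the number of measurements, the noise, or the target accuracy.

\subsection{Stochastic unfolding network}

The derivative of $\xbm_\vbm$ in the direction $\hbm = (h, \dot p) \in \Hcal$ is the measure $\nu_\vbm(\hbm)$ given by
\begin{equation}
\label{Eq:Derivative}
\int f \, d\nu_\vbm(\hbm) = \int_M \beta_\vbm(s)\, h(s)\, f(X_u(s))\, ds + \int_\Omega f(z)\, \xbm_{(u,\dot p)}(z)\, dz.
\end{equation}
Here $\beta_\vbm(s)$ is the Jacobian of $\Xi$ at $(s,u(s))$ times the jump of $\xbm_\vbm$, taken as the value below the graph minus the value above it. The masked linearized view $L_{\theta,\vbm} : \Hcal \to L^2(\Sph)$ is defined by
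\begin{equation}
\label{Eq:Linearized}
\langle L_{\theta,\vbm}\hbm, \psi\rangle = \int \Abm_\theta^\ast(\chi_\theta\psi)\, d\nu_\vbm(\hbm).
\end{equation}
Each step of Edge-Net draws one view $\theta$, independently of the past, and computes
\begin{equation}
\label{Eq:ViewStep}
\vbm^{q+1} = \proj_\Kcal\left(\vbm^q - \gamma L_{\theta,\vbm^q}^\ast\, \chi_\theta (\Abm_\theta \xbm^q - \ybm_\theta)\right) \quad\text{with}\quad \xbm^q = \xbm_{\vbm^q}.
\end{equation}
The data enter only through $\nabla g_\theta(\xbm^q)$, which is the data-consistency layer of SGD-Net with $B = 1$. The remaining operations replace its additive CNN prior. They multiply the gradient by $\chi_\theta^2 \circ \omega_\theta$, sample it on the current edges, take its moments over the current regions, and project onto $\Kcal$. All steps share the same parameters.

The minibatch can be reduced further, to a single ray $(\theta,\omega)$ with measured value $y$ and noise variance $\sigma^2$. Let $\Pi_\lambda$ project $h$ onto the Laplace--Beltrami eigenfunctions of $M$ with eigenvalue at most $\lambda^2$ and leave $\dot p$ unchanged. The single-ray step is
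\begin{equation}
\label{Eq:RayStep}
\vbm^{q+1} = \proj_\Kcal\left(\vbm^q - \gamma\, \chi_\theta(\omega)\left((\Abm_\theta \xbm^q)(\omega) - y\right)\bm{\ell}\right) \quad\text{with}\quad \langle \bm{\ell}, \hbm\rangle = (L_{\theta,\vbm^q}\Pi_\lambda\hbm)(\omega).
\end{equation}
We run it from coarse to fine. Stage $j = 0,1,\dots$ consists of $\lceil C_1/\gamma\rceil$ steps with
\begin{equation}
\label{Eq:Schedule}
\lambda = 2^j \quad\text{and}\quad \gamma = \frac{c_1}{\lambda^{d-1}(1 + \sigma^2\lambda^{2\alpha})},
\end{equation}
where $c_1, C_1 > 0$ are constants.

\subsection{Initialization of Edge-Net}

The network also stores a fixed finite set $\Ncal$ of images, each assigned to a template that contains it. Before running $Q$ steps, it draws $Q$ additional views (or rays) and selects the image $\xbm^0 \in \Ncal$ with the smallest sum of squared residuals. It then uses the template of $\xbm^0$. Thus Edge-Net reads $2Q$ measurements in total and never computes a full backprojection.

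\section{Theoretical analysis}

Our upper bounds rely on two assumptions. The first concerns the scanner.

\begin{assumption}
\label{As:Scanner}
The map $a$ is real-analytic on a neighborhood of $\Theta$, and no hyperplane that meets $\overline{\Omega}$ contains all the sources.
\end{assumption}

The set of sources may be arbitrarily small, and no completeness condition is imposed. The second assumption relates the edges to the rays.

\begin{assumption}
\label{As:Crossing}
The set $\Ccal \subseteq \Pcal$ is closed in $L^1(\Omega)$. For every image in $\Ccal$, each point of its edge set $\Gamma$ lies on some ray $(\theta,\omega)$ that is nowhere tangent to $\Gamma$.
\end{assumption}

Visibility asks for a tangent ray at each edge point, whereas Assumption~\ref{As:Crossing} asks for a ray that is not tangent. In the plane it holds automatically with $\Ccal = \Pcal$ (see Section~\ref{Sec:Geometries}). Below, $c$ and $C$ denote positive constants that depend only on the scanner and the image class.

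\begin{theorem}
\label{Thm:Stability}
Under Assumptions~\ref{As:Scanner}--\ref{As:Crossing}, all $\xbm, \xbm' \in \Ccal$ satisfy
$$\|\xbm - \xbm'\|_{L^1} \leq C\, \|\Abm(\xbm - \xbm')\|.$$
\end{theorem}
\begin{proof}
See Appendix~\ref{App:Stability}.
\end{proof}

The next result allows finite scans. A distribution $\mu$ on $\Theta$ has \emph{spacing} $\Delta$ if its 2-Wasserstein distance from the uniform distribution is at most $\Delta$. For $I$ equispaced views along an arc, one can take $\Delta = 1/I$.

\begin{theorem}
\label{Thm:Views}
Under Assumptions~\ref{As:Scanner}--\ref{As:Crossing}, there are templates, a set $\Ncal$, and a step-size $\gamma$ with the following property. Let $\xbm \in \Ccal$ and $\ybm_\theta = \Abm_\theta\xbm + \ebm_\theta$, with fixed errors $\|\ebm_\theta\| \leq \eta$. Run~\eqref{Eq:ViewStep} for $Q \geq 1$ steps, drawing all views from a distribution of spacing $\Delta$. Then,
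$$\E\|\xbm^Q - \xbm\|_{L^1} \leq C\left(e^{-cQ} + \eta + \Delta^\alpha\right).$$
\end{theorem}
\begin{proof}
See Appendix~\ref{App:Convergence}.
\end{proof}

The rate does not depend on the number of views, and no pixel size enters the bound. We next consider single rays with random noise.

\begin{theorem}
\label{Thm:Rays}
Under Assumptions~\ref{As:Scanner}--\ref{As:Crossing}, there are templates, a set $\Ncal$, and constants $c_1, C_1$ with the following property. Let $\xbm \in \Ccal$ and $\sigma \in [0,1]$. Draw the rays independently and uniformly from $\Theta\times\Sph$, and observe them with independent centered Gaussian noise of variance $\sigma^2$. Then, $Q \geq 1$ steps of~\eqref{Eq:RayStep}--\eqref{Eq:Schedule} give
$$\E\|\xbm^Q - \xbm\|_{L^1} \leq C\,\Rcal(Q,\sigma) \quad\text{with}\quad \Rcal(Q,\sigma) = Q^{-\frac{\alpha}{d-1}} + \left(\frac{\sigma^2}{Q}\right)^{\frac{\alpha}{2\alpha+d-1}}.$$
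\end{theorem}
\begin{proof}
See Appendix~\ref{App:Convergence}.
\end{proof}

This is the rate of nonparametric regression for an $\alpha$-smooth function of $d-1$ variables. In other words, each ray is worth as much as a direct noisy sample of the edge position. Our last result shows that no method does better when the scan has a missing wedge, and that a nonlinear prior is necessary.

\begin{theorem}
\label{Thm:Lower}
Suppose that $a$ is continuous, that some hyperplane meets $\Omega$ and contains no source, and that $\rho$ is sufficiently small.
\begin{enumerate}
\item[(a)] Let $Q \geq 1$ and $\sigma \in [0,1]$. Every estimator $\widehat{\xbm}$ that reads $Q$ rays, chosen adaptively and observed with the noise of Theorem~\ref{Thm:Rays}, satisfies $\sup_{\xbm\in\Pcal}\E\|\widehat{\xbm} - \xbm\|_{L^1} \geq c\,\Rcal(Q,\sigma)$.
\item[(b)] Every estimator that reads all the views, with errors $\|\ebm_\theta\| \leq \eta \leq 1$, has worst-case $L^1$ error at least $c\eta$ on $\Pcal$.
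\item[(c)] In the setting of (b), the smallest worst-case error of an affine estimator is not $O(\eta^\tau)$ for any $\tau > 0$. Moreover, no estimate $\|\xbm - \xbm'\|_{L^1} \leq C\sup_\theta\|\Abm_\theta(\xbm - \xbm')\|^\tau$ holds on the convex hull of $\Pcal$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{App:Lower}.
\end{proof}

Suppose that all four theorems apply with $\Ccal = \Pcal$. Then the minimax error for a budget of $Q$ rays is of order $\Rcal(Q,\sigma)$, and neither batch processing nor adaptive sampling improves on Edge-Net by more than a constant. Similarly, if $\Delta^\alpha \leq \eta \leq 1/2$, then $O(\log(1/\eta))$ single-view steps match any batch network up to a constant. Part (c) shows that Theorem~\ref{Thm:Stability} fails on every convex set containing $\Pcal$, such as a total variation ball.

\section{Application to CT Geometries}
\label{Sec:Geometries}

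We now verify the assumptions for two imaging modalities.

\subsection{Limited-angle fan-beam CT}

Let $d = 2$, and let the sources fill an arc of a circle that is concentric with $\Omega$ and surrounds it. No line contains the arc, so Assumption~\ref{As:Scanner} holds.

To check Assumption~\ref{As:Crossing}, fix an edge set $\Gamma$ and $z \in \Gamma$. The line through $z$ and $z' \in \Gamma\setminus\{z\}$ is tangent to $\Gamma$ at $z'$ exactly when $z'$ is a critical point of the map $z' \mapsto (z'-z)/|z'-z|$. By Sard's theorem for $C^1$ maps between manifolds of equal dimension, the directions of these lines form a null set. So do the directions tangent at $z$. The directions of the rays through $z$ have positive measure, so one of these rays is nowhere tangent to $\Gamma$. Hence Theorems~\ref{Thm:Stability}--\ref{Thm:Rays} hold with $\Ccal = \Pcal$.

If the arc is shorter than $180^\circ$, some line through the center misses it, and Theorem~\ref{Thm:Lower} applies. For $\alpha = 2$ and $\epsilon = \sigma/\sqrt{Q}$, the noise term in $\Rcal$ is $\epsilon^{4/5}$. Since the images are bounded, the $L^1$ error controls the squared $L^2$ error, and we recover the full-angle exponent of~\cite{Candes.Donoho2002}.

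\subsection{Cone-beam CT}

Let $d = 3$. Suppose first that the sources fill a patch of a plane that misses $\overline{\Omega}$, or a small patch of a surrounding sphere. The rays through any point again have directions of positive measure. The argument above then shows that all four theorems apply with $\Ccal = \Pcal$.

Now let the sources fill an arc of a helix on a cylinder that surrounds $\overline{\Omega}$. The arc is not planar, so Assumption~\ref{As:Scanner} holds. We claim that the crossing condition in Assumption~\ref{As:Crossing} holds for a $C^1$-open and dense set of edge surfaces. Openness follows from the compactness of $\Gamma$, because transversality of a ray survives small perturbations.

For density, approximate $\varphi$ in $C^1$ by a polynomial and fix $z \in \Gamma$. The tangent lines through $z$ then form a semialgebraic cone of measure zero, which lies in $\{F(\cdot - z) = 0\}$ for some homogeneous polynomial $F \neq 0$. If $F(\cdot - z)$ vanished on the arc, it would vanish on the whole helix by analyticity. It would then vanish on each vertical line of the cylinder, and by homogeneity on an open set, which is impossible. This proves the claim. By Lemma~\ref{Lem:Templates}, Theorems~\ref{Thm:Stability}--\ref{Thm:Rays} hold in particular on a closed neighborhood in $\Pcal$ of every image that satisfies the crossing condition.

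\section{Conclusion}

Limited-angle CT is well-posed on piecewise polynomial images with smooth, separated edges and non-vanishing jumps. On this class, an unfolded network that reads one random measurement per layer is as accurate as any batch method, up to constants. The results have several limitations. The constants and the number of templates are obtained by compactness and may be very large for short arcs or complicated images. The image model excludes corners and junctions. Assumption~\ref{As:Scanner} excludes a circular cone-beam orbit whose plane cuts the object. Finally, it remains open whether end-to-end training of a CNN finds a prior that performs as well as the one constructed here.

\appendix

\section{Proof of Theorem~\ref{Thm:Stability}}
\label{App:Stability}

We upgrade uniqueness to stability by a compactness argument, a standard strategy in inverse problems (see, e.g.,~\cite{Stefanov.Uhlmann2009}). This strategy normally needs an elliptic normal operator, which limited-angle data do not provide. Lemma~\ref{Lem:Coercive} supplies a substitute on the edges.

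\begin{lemma}
\label{Lem:Templates}
The class $\Pcal$ is compact in $L^1$ and in $L^2$. Each $\xbm^\circ \in \Pcal$ admits coordinates as in Section~\ref{Sec:Model} and a constant $\Lambda$ such that, for every small $\varepsilon > 0$, the set $\{\xbm_\vbm : \vbm \in \Kcal\}$ contains a neighborhood of $\xbm^\circ$ in $\Pcal$.
\end{lemma}

\begin{proof}
Let $\varphi^\circ$ define $\Gamma^\circ$, and choose a smooth vector field $V$ with $V\cdot\nabla\varphi^\circ \geq c$ near $\Gamma^\circ$. Let $M$ be the zero set of a smooth function that is sufficiently close to $\varphi^\circ$ in $C^1$. The short-time flow of $V$ from $M$ gives $\Xi$.

Take any sequence $\xbm_n \in \Pcal$ with defining functions $\varphi_n$. Along a subsequence, $\varphi_n$ converges in $C^1$ to some $\varphi$ satisfying~\eqref{Eq:LevelSet}. By the implicit function theorem, the edge sets converge in $C^1$ to $\{\varphi = 0\}$, and the components of their complements eventually correspond. Along a further subsequence the coefficients converge. Thus $\xbm_n$ converges in $L^1$ and $L^2$ to an image in $\Pcal$ with edge set $\{\varphi = 0\}$.

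If $\xbm_n \to \xbm^\circ$, then $\{\varphi = 0\} = \Gamma^\circ$, since the edge set is the jump set of the image. On $\Gamma^\circ$, the vector $\nabla\varphi$ is normal and has length at least $\rho$. Hence $|V\cdot\nabla\varphi|$ is bounded below there, independently of the sequence. The implicit function theorem shows that the edge sets are eventually graphs of functions $u_n \to u^\circ$ in $C^1$. Their $W^{\alpha,\infty}$ norms are bounded by a constant $\Lambda$ that is also independent of the sequence. Every sequence converging to $\xbm^\circ$ has such a subsequence, which proves the claim.
\end{proof}

The next lemma is the uniqueness theorem of~\cite{Hamaker.etal1980}. We adapt its proof to measures.

\begin{lemma}
\label{Lem:Unique}
Let $\nu$ be a finite signed measure on $\overline{\Omega}$ with $\int \Abm_\theta^\ast\psi\, d\nu = 0$ for all $\theta \in \Theta$ and all smooth $\psi$. Then, $\nu = 0$.
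\end{lemma}

\begin{proof}
Let $E_j$ be the space of smooth functions on $\R^d\setminus\{0\}$ that are homogeneous of degree $-j$. We show by induction on $j \geq d-1$ that
\begin{equation}
\label{Eq:Moments}
\int f(z - a(\theta))\, d\nu(z) = 0 \quad\text{for all } \theta\in\Theta \text{ and } f \in E_j.
\end{equation}
The case $j = d-1$ is the hypothesis. Let $f \in E_{j+1}$, and take $\theta$ and $l$ with $b = \partial_l a(\theta) \neq 0$. Such $\theta$ are dense, because $a$ is analytic and not constant. The cone generated by $\overline{\Omega} - a(\theta)$ cannot contain both $b$ and $-b$. After changing the sign of $b$ if necessary, it omits $-b$.

The function $F(z) = -\int_0^\infty f(z + tb)\,dt$ is smooth away from the half-line through $-b$. It is homogeneous of degree $-j$ and satisfies $b\cdot\nabla F = f$. Multiplying it by a cutoff of degree zero that equals one near the cone gives an element of $E_j$. Differentiating~\eqref{Eq:Moments} for this element with respect to $\theta_l$ gives~\eqref{Eq:Moments} for $f$ at $\theta$. Continuity extends this to all $\theta$.

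For fixed $\theta$, the functions in~\eqref{Eq:Moments} span an algebra on $\overline{\Omega}$ that separates points and has no common zero. The Stone--Weierstrass theorem gives $\nu = 0$.
\end{proof}

From now on, fix $\xbm^\circ \in \Ccal$ together with its coordinates and $\Lambda$.

\begin{lemma}
\label{Lem:Linear}
Fix $\kappa > 0$. For all sufficiently small $\varepsilon$ and all $\vbm, \vbm' \in \Kcal$, with $\hbm = (h,\dot p) = \vbm - \vbm'$, we have
\begin{align}
\|L_{\theta,\vbm}\| &\leq C, \label{Eq:Bounded}\\
\|\chi_\theta\Abm_\theta(\xbm_\vbm - \xbm_{\vbm'}) - L_{\theta,\vbm}\hbm\| &\leq C\varepsilon\|\hbm\|, \label{Eq:Cone}\\
\|L_{\theta,\vbm}\hbm - L_{\theta',\vbm}\hbm\| &\leq C|\theta - \theta'|\left(\|h\|_{H^1} + |\dot p|\right). \label{Eq:Smooth}
\end{align}
Here $C$ may depend on $\xbm^\circ$ and $\kappa$, but not on $\varepsilon$.
\end{lemma}

\begin{proof}
Define $F_u$ on the range of $\Xi$ by $F_u(\Xi(s,t)) = t - u(s)$. The support of the mask is a compact set of rays that are nowhere tangent to $\Gamma^\circ$. It can therefore be covered by finitely many small open sets on each of which the following holds for small $\varepsilon$. The ray $(\theta,\omega)$ meets $\Gamma_u$ exactly once in each of finitely many fixed disjoint intervals of $r$, and nowhere else. On these intervals, $|\partial_r F_u| \geq c$.

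Let $X_u(s_i)$ be the $i$th crossing and $r_i$ its distance from the source. By the implicit function theorem, $r_i$ and $s_i$ are bounded in $W^{2,\infty}$ as functions of $(\theta,\omega)$. As $\varepsilon \to 0$, they converge in $C^1$ to their values for $u^\circ$. The map $\omega \mapsto s_i$ is bi-Lipschitz, with inverse $\omega_\theta\circ X_u$. Writing~\eqref{Eq:Linearized} in polar coordinates about the source gives
\begin{equation}
\label{Eq:Pointwise}
(L_{\theta,\vbm}\hbm)(\omega) = \chi_\theta(\omega)\Big(\sum_i c_i\, h(s_i) + (\Abm_\theta\xbm_{(u,\dot p)})(\omega)\Big)
\end{equation}
for every $\hbm \in \Hcal$, where $c_i$ is the jump at the $i$th crossing divided by $|\partial_r F_u|$. The $c_i$ are uniformly Lipschitz, and $c \leq |c_i| \leq C$. Changing variables from $\omega$ to $s_i$ proves~\eqref{Eq:Bounded}.

The last term in~\eqref{Eq:Pointwise} is a sum of integrals of polynomials between consecutive $r_i$. Hence the local Lipschitz constant of~\eqref{Eq:Pointwise} in $\theta$ is at most $C(\sum_i (|h| + |\nabla h|)(s_i) + |\dot p|)$. Integrating from $\theta$ to $\theta'$ proves~\eqref{Eq:Smooth}.

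For~\eqref{Eq:Cone}, let $\vbm' = (u',p')$ and write $\xbm_\vbm - \xbm_{\vbm'} = \xbm_{(u,\dot p)} + (\xbm_{(u,p')} - \xbm_{(u',p')})$. Along the ray, the second term is supported on the segments between the corresponding crossings $r_i$ and $r_i'$, which have length $O(\varepsilon)$. The function $F_{u'}$ equals $h(s_i)$ at $r_i$ and zero at $r_i'$. Between these points, its derivative equals $\partial_r F_u(r_i) + O(\varepsilon)$, because $\nabla u$ is Lipschitz and $\|u - u'\|_{C^1} \leq 2\varepsilon$. Therefore,
$$|r_i - r_i'| = \frac{|h(s_i)|}{|\partial_r F_u(r_i)|}\,(1 + O(\varepsilon)).$$
On this segment, the second term equals the sign of $h(s_i)$ times the jump at $r_i$, up to $O(\varepsilon)$. Its integral over the segment is thus $c_i h(s_i) + O(\varepsilon|h(s_i)|)$. Comparing with~\eqref{Eq:Pointwise} and changing variables proves~\eqref{Eq:Cone}.
\end{proof}

The next lemma expresses the effect of parallax. It is a variant of the velocity averaging lemmas of kinetic theory~\cite{Golse.etal1988, Gerard1991}, and its proof uses their frequency splitting.

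\begin{lemma}
\label{Lem:Averaging}
Let $O \subset \R^m\times\R^{d-1}$ be bounded and open. Let $w_n(\theta,s)$ be bounded in $L^2(O)$ and satisfy $(\partial_{\theta_l} + b_{n,l}\cdot\nabla_s)w_n = 0$ weakly for $l = 1,\dots,m$. Assume that the fields $b_{n,l}$ are uniformly Lipschitz and converge uniformly to $b_l$. Assume also that, for every $s$ and every $\xi \neq 0$,
\begin{equation}
\label{Eq:Nondegenerate}
\{\theta : (\theta,s) \in O \text{ and } \xi\cdot b_l(\theta,s) = 0 \text{ for all } l\} \quad\text{has measure zero.}
\end{equation}
If $k_n \rightharpoonup 0$ in $L^2(\R^{d-1})$, then $\int f(\theta,s)\,k_n(s)\,w_n(\theta,s)\,ds\,d\theta \to 0$ for every $f \in C_c^\infty(O)$.
\end{lemma}

\begin{proof}
By a partition of unity, we may assume that $f$ is supported in a product of closed boxes $\Theta'\times S' \subset O$. For $\tau > 0$, define
$$G_\tau(\theta,s,\xi) = \sum_l (\xi\cdot b_l(\theta,s))^2 + \tau^2|\xi|^2
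\quad\text{and}\quad
W(\tau)^2 = \sup_{s\in S',\,|\xi| = 1}\int_{\Theta'}\frac{\tau^4}{G_\tau^2}\,d\theta.$$
By~\eqref{Eq:Nondegenerate} and Dini's theorem, $W(\tau) \to 0$ as $\tau \to 0$.

Choose finitely many smooth functions $\zeta_i(s)$, supported within distance $\delta$ of points $\bar s_i \in S'$, such that $\sum_i\zeta_i^2 \leq 1$ with equality on $S'$. Fix $i$ and put $k = \zeta_i k_n$. Rellich's theorem gives $\|k\|_{H^{-1}} \to 0$ as $n \to \infty$. Define $\phi_l(\theta,\cdot)$ through its Fourier transform
$$\widehat{\phi}_l(\theta,\xi) = -\mathrm{i}\,\frac{\xi\cdot b_l(\theta,\bar s_i)}{G_\tau(\theta,\bar s_i,\xi)}\,\widehat{k}(\xi)\,\mathbf{1}_{|\xi|\geq 1}.$$
With the norms on the left taken over $\Theta'\times\R^{d-1}$, Plancherel's theorem gives
$$\Big\|k - \sum_l b_l(\theta,\bar s_i)\cdot\nabla_s\phi_l\Big\| \leq W(\tau)\|k\| + o(1), \qquad \|\nabla_s\phi_l\| \leq \frac{C}{\tau}\|k\|, \qquad \|\phi_l\| + \|\nabla_\theta\phi_l\| = o(1).$$
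Testing the $l$th transport equation against $f\zeta_i\phi_l$ and using the last estimate, we get
$$\int f\zeta_i\, w_n\, b_{n,l}\cdot\nabla_s\phi_l = o(1).$$
On the support of $f\zeta_i$, we have $|b_{n,l}(\theta,s) - b_l(\theta,\bar s_i)| \leq C\delta + o(1)$. Combining these facts yields
$$\Big|\int f\zeta_i^2 k_n w_n\Big| \leq C\left(W(\tau) + \delta/\tau\right)\|\zeta_i k_n\|\,\|f\zeta_i w_n\| + o(1).$$
Summing over $i$ with the Cauchy--Schwarz inequality gives $\limsup_n|\int f k_n w_n| \leq C(W(\tau) + \delta/\tau)$. Now let $\delta \to 0$ and then $\tau \to 0$.
\end{proof}

\begin{lemma}
\label{Lem:Coercive}
There are $\kappa, c_0 > 0$ such that, for all sufficiently small $\varepsilon$,
$$\int_\Theta\|L_{\theta,\vbm}\hbm\|^2\,d\theta \geq c_0\|\hbm\|^2 \quad\text{for all } \vbm\in\Kcal \text{ and } \hbm\in\Hcal.$$
\end{lemma}

\begin{proof}
Suppose not. Then there are $\kappa_n \to 0$, radii $\varepsilon_n \to 0$ small enough for Lemma~\ref{Lem:Linear}, corresponding $\vbm_n = (u_n,p_n)$, and unit vectors $\hbm_n = (h_n,\dot p_n)$ such that
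\begin{equation}
\label{Eq:Null}
\int_\Theta\|L_{\theta,\vbm_n}\hbm_n\|^2\,d\theta \to 0.
\end{equation}
The mask increases as $\kappa$ decreases. By~\eqref{Eq:Pointwise}, the limit~\eqref{Eq:Null} therefore also holds for each fixed $\kappa$. Passing to a subsequence, we may assume that $\hbm_n \rightharpoonup \hbm$.

\emph{Step 1: the weak limit is zero.} Let $\nu = \nu_{\vbm^\circ}(\hbm)$, where $\vbm^\circ = (u^\circ,p^\circ)$. Let $\psi_\theta(\omega)$ be continuous on $\Theta\times\Sph$. In~\eqref{Eq:Derivative}, the functions $X_{u_n}$ and $\beta_{\vbm_n}$ converge uniformly, and the regions converge in measure. Hence~\eqref{Eq:Linearized} and~\eqref{Eq:Null} give
\begin{equation}
\label{Eq:WeakLimit}
\int_\Theta\int\Abm_\theta^\ast(\chi_\theta\psi_\theta)\,d\nu\,d\theta = 0 \quad\text{for every } \kappa > 0.
\end{equation}
We claim that $(\theta,\omega_\theta(z)) \notin Z$ for $d\theta\times|\nu|$-almost every $(\theta,z)$. For each $\theta$, the tangent directions are the critical values of $\omega_\theta|_{\Gamma^\circ}$, so they form a null set by Sard's theorem. Their preimage has zero volume in $\Omega$, and zero surface measure in the non-critical part of $\Gamma^\circ$. A point $z \in \Gamma^\circ$ with normal $N$ is critical only if $N\cdot(a(\theta) - z) = 0$. By Assumption~\ref{As:Scanner}, this holds only for a null set of $\theta$. Fubini's theorem proves the claim.

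We may thus let $\kappa \to 0$ in~\eqref{Eq:WeakLimit} and remove the mask by dominated convergence. Since $\psi$ is arbitrary and the inner integral is continuous in $\theta$, Lemma~\ref{Lem:Unique} gives $\nu = 0$. The two terms of~\eqref{Eq:Derivative} are mutually singular and $\beta_{\vbm^\circ}$ does not vanish, so $\hbm = 0$. Consequently, $\dot p_n \to 0$, $h_n \rightharpoonup 0$, and $\|h_n\| \to 1$. By~\eqref{Eq:Pointwise}, for every fixed $\kappa$,
\begin{equation}
\label{Eq:Expanded}
\int_\Theta\int_\Sph \chi_\theta^2 \sum_{i,j} c_i c_j\, h_n(s_i)\,h_n(s_j)\,d\omega\,d\theta \to 0,
\end{equation}
where $c_i$ and $s_i$ correspond to $\vbm_n$.

\emph{Step 2: the terms with $i = j$ stay positive.} By Assumption~\ref{As:Crossing}, each $z \in \Gamma^\circ$ lies on a ray outside the closed set $Z$. Hence the continuous function $z \mapsto \int_\Theta\chi_\theta(\omega_\theta(z))^2 d\theta$ is positive at $z$ for small $\kappa$. By compactness and monotonicity, we can fix $\kappa$ so that it is bounded below on a neighborhood of $\Gamma^\circ$. After changing variables from $\omega$ to $s_i$, the diagonal terms in~\eqref{Eq:Expanded} sum to at least
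$$c\int_M h_n(s)^2\int_\Theta\chi_\theta(\omega_\theta(X_{u_n}(s)))^2\,d\theta\,ds \geq c' > 0$$
for large $n$.

\emph{Step 3: the terms with $i \neq j$ vanish.} Use a fine partition of unity on the support of the mask, and take $s = s_i$ as the variable in a coordinate patch of $M$. Each term becomes
$$\int f_n(\theta,s)\,h_n(s)\,w_n(\theta,s)\,ds\,d\theta \quad\text{with}\quad w_n(\theta,s) = h_n(T_n(\theta,s)),$$
where $T_n(\theta,\cdot)$ maps the $i$th crossing of a ray to its $j$th crossing. The maps $T_n$ are bounded in $W^{2,\infty}$, converge in $C^1$, and are uniformly bi-Lipschitz in $s$. The coefficients $f_n$ converge uniformly to a continuous function $f$.

The norms $\|w_n(\theta,\cdot)\|$ are bounded uniformly in $n$ and $\theta$. Changing the coefficient by $\tilde f$ therefore changes the term by at most $C\int\sup_s|\tilde f|\,d\theta$. So it suffices to treat a fixed smooth coefficient with compact support away from $\partial\Theta$. The function $w_n$ satisfies the equations of Lemma~\ref{Lem:Averaging} with $b_{n,l} = -(\partial_s T_n)^{-1}\partial_{\theta_l}T_n$. This follows from the chain rule for smooth $h_n$, and by density in general. It remains to verify~\eqref{Eq:Nondegenerate}.

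Let $z = X_{u^\circ}(s)$ be the $i$th crossing, $N$ the normal at $z$, and $z'$ the $j$th crossing. Put $e = a(\theta) - z$, so that $N\cdot e \neq 0$ by transversality. Collinearity gives $z = z' + t(a(\theta) - z')$ for some $t \neq 0$. The field $\partial_{\theta_l} + b_l\cdot\nabla_s$ keeps $z'$ fixed. Differentiating along it shows that $dX_{u^\circ}(b_l) - t\,\partial_l a$ is parallel to $e$. Since $dX_{u^\circ}(b_l)$ is orthogonal to $N$,
$$dX_{u^\circ}(b_l) = t\left(\partial_l a - \frac{N\cdot\partial_l a}{N\cdot e}\,e\right).$$
Fix $s$ and $\xi \neq 0$. Let $\tilde\xi$ be the nonzero tangent vector at $z$ with $\tilde\xi\cdot dX_{u^\circ}(b) = \xi\cdot b$ for all $b$. Then,
$$\xi\cdot b_l = t\,(N\cdot e)\;\partial_{\theta_l}\!\left(\frac{\tilde\xi\cdot e}{N\cdot e}\right).$$
Suppose that this vanishes for all $l$ on a set of $\theta$ of positive measure. By analyticity, the ratio then equals a constant $t_0$ on some open set, and hence $(\tilde\xi - t_0N)\cdot(a(\theta) - z) = 0$ on all of $\Theta$. All sources would lie in a hyperplane through $z$, contrary to Assumption~\ref{As:Scanner}. Thus Lemma~\ref{Lem:Averaging} applies.

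Steps 2 and 3 contradict~\eqref{Eq:Expanded}.
\end{proof}

\begin{lemma}
\label{Lem:Descent}
One can fix $\kappa$ and $\varepsilon$ so that the following holds. Let $\vbm,\vbm' \in \Kcal$, $\hbm = \vbm - \vbm'$, and $\rbm_\theta = \chi_\theta\Abm_\theta(\xbm_\vbm - \xbm_{\vbm'})$. Then, $\|\rbm_\theta\| + \|\xbm_\vbm - \xbm_{\vbm'}\|_{L^1} \leq C\|\hbm\|$, and every distribution $\mu$ of spacing $\Delta$ satisfies
\begin{equation}
\label{Eq:Descent}
\int\langle L_{\theta,\vbm}\hbm, \rbm_\theta\rangle\,d\mu(\theta) \geq c\|\hbm\|^2 - C\Delta^{2\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\kappa$ and $c_0$ from Lemma~\ref{Lem:Coercive}. The bound on $\rbm_\theta$ follows from~\eqref{Eq:Bounded} and~\eqref{Eq:Cone}. The $L^1$ bound holds because the volume between the two graphs is at most $C\|h\|_{L^1}$.

Since $h$ is bounded in $H^\alpha(M)$, interpolation gives $\|h\|_{H^1} + |\dot p| \leq C\|\hbm\|^{1-1/\alpha}$. Couple $\mu$ with the uniform distribution and apply~\eqref{Eq:Smooth}, Lemma~\ref{Lem:Coercive}, and Young's inequality to get
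$$\Big(\int\|L_{\theta,\vbm}\hbm\|^2 d\mu\Big)^{1/2} \geq \sqrt{c_0}\,\|\hbm\| - C\Delta\|\hbm\|^{1-1/\alpha} \geq \frac{\sqrt{c_0}}{2}\|\hbm\| - C\Delta^\alpha.$$
Hence $\int\|L_{\theta,\vbm}\hbm\|^2 d\mu \geq c_0\|\hbm\|^2/8 - C\Delta^{2\alpha}$. By~\eqref{Eq:Bounded} and~\eqref{Eq:Cone}, the left side of~\eqref{Eq:Descent} differs from this integral by at most $C\varepsilon\|\hbm\|^2$. Choose $\varepsilon$ with $C\varepsilon \leq c_0/16$.
\end{proof}

We can now prove Theorem~\ref{Thm:Stability}. Lemma~\ref{Lem:Descent} assigns a template to every $\xbm^\circ \in \Ccal$. By Lemma~\ref{Lem:Templates}, finitely many of the resulting neighborhoods cover $\Ccal$. By the Lebesgue number lemma, there is $\delta_0 > 0$ such that every open $L^1$ ball of radius $\delta_0$ in $\Ccal$ lies in one of these templates.

If $\|\xbm - \xbm'\|_{L^1} < \delta_0$, then~\eqref{Eq:Descent} with $\Delta = 0$ gives $c\|\hbm\|^2 \leq C\|\hbm\|\,\|\Abm(\xbm - \xbm')\|$. The claim follows from $\|\xbm - \xbm'\|_{L^1} \leq C\|\hbm\|$. For the remaining pairs, compactness and Lemma~\ref{Lem:Unique} give $b_0 > 0$ such that
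\begin{equation}
\label{Eq:Far}
\|\xbm - \xbm'\|_{L^1} \geq \delta_0 \quad\Rightarrow\quad \|\Abm(\xbm - \xbm')\|^2 \geq b_0.
\end{equation}
Since $\Ccal$ is bounded, the claim holds for these pairs as well. \qed

\section{Proofs of Theorems~\ref{Thm:Views} and~\ref{Thm:Rays}}
\label{App:Convergence}

We use the finite family of templates constructed above. All the images $\xbm_\vbm$ are uniformly bounded. Thus Theorem~\ref{Thm:Views} is trivial unless $\eta$ and $\Delta$ are below fixed small constants, which we now assume.

\emph{Initialization.} Choose a finite $\Ncal \subset \Ccal$ such that every $\xbm \in \Ccal$ has some $\widetilde{\xbm} \in \Ncal$ with $\sup_\theta\|\Abm_\theta(\xbm - \widetilde{\xbm})\|^2 \leq b_0/8$. Assign to each element of $\Ncal$ a template that contains its $\delta_0$-ball. Let $\xbm' \in \Ncal$ satisfy $\|\xbm' - \xbm\|_{L^1} \geq \delta_0$. The functions $\theta \mapsto \|\Abm_\theta(\xbm - \xbm')\|^2$ are bounded and equicontinuous, since $\Ccal$ is compact in $L^2$. By~\eqref{Eq:Far}, their $\mu$-average is at least $b_0/2$ for small $\Delta$.

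For a random view, the squared residual of $\xbm'$ minus that of $\widetilde{\xbm}$ is therefore bounded, with mean at least $3b_0/8 - C\eta \geq b_0/4$. For a random ray, this difference has mean at least $c$ and is uniformly sub-Gaussian, since $\sigma \leq 1$. Hoeffding's inequality and a union bound over $\Ncal$ show that $\|\xbm^0 - \xbm\|_{L^1} < \delta_0$, except with probability $Ce^{-cQ}$. The exceptional event contributes at most $Ce^{-cQ}$ to the error, which both theorems allow.

We now condition on a successful initialization. Then $\xbm = \xbm_{\vbm^\ast}$ for some $\vbm^\ast \in \Kcal$. Put $\hbm^q = \vbm^q - \vbm^\ast$, $\rbm_\theta = \chi_\theta\Abm_\theta(\xbm^q - \xbm)$, and $E_q = \E\|\hbm^q\|^2$. By Lemma~\ref{Lem:Descent}, the expected $L^1$ error is at most $C\sqrt{E_Q}$.

\emph{One view per step.} The projection is nonexpansive and fixes $\vbm^\ast$, so
$$\|\hbm^{q+1}\|^2 \leq \|\hbm^q\|^2 - 2\gamma\langle L_{\theta,\vbm^q}\hbm^q, \rbm_\theta - \chi_\theta\ebm_\theta\rangle + C\gamma^2\left(\|\hbm^q\|^2 + \eta^2\right).$$
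Take expectations, apply~\eqref{Eq:Descent}, and bound the cross term $C\gamma\eta\|\hbm^q\|$ by Young's inequality. For a sufficiently small constant $\gamma$, we obtain
$$E_{q+1} \leq (1 - c\gamma)E_q + C\gamma\left(\eta^2 + \Delta^{2\alpha}\right).$$
Iterating this bound proves Theorem~\ref{Thm:Views}.

\emph{One ray per step.} We use two standard estimates on the closed manifold $M$, valid for $\lambda \geq 1$:
$$\|h - \Pi_\lambda h\| \leq C\lambda^{-\alpha}\|h\|_{H^\alpha} \quad\text{and}\quad \|\Pi_\lambda h\|_{L^\infty} \leq C\lambda^{(d-1)/2}\|h\|.$$
The second estimate and~\eqref{Eq:Pointwise} give $\|\bm{\ell}\|^2 \leq C\lambda^{d-1}$. Let $\bm{G}$ be the vector that multiplies $\gamma$ in~\eqref{Eq:RayStep}. Conditionally on $\vbm^q$, the first estimate and Lemma~\ref{Lem:Descent} give
\begin{align*}
\E\langle\hbm^q,\bm{G}\rangle &= \frac{1}{|\Sph|}\int_\Theta\langle L_{\theta,\vbm^q}\Pi_\lambda\hbm^q, \rbm_\theta\rangle\,d\theta \geq c\|\hbm^q\|^2 - C\lambda^{-\alpha}\|\hbm^q\|,\\
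\E\|\bm{G}\|^2 &\leq C\lambda^{d-1}\left(\|\hbm^q\|^2 + \sigma^2\right).
\end{align*}
The schedule~\eqref{Eq:Schedule} ensures that $\gamma\lambda^{d-1} \leq c_1$ and $\gamma\lambda^{d-1}\sigma^2 \leq c_1\lambda^{-2\alpha}$. For small $c_1$, it follows that
$$E_{q+1} \leq (1 - c\gamma)E_q + C\gamma\lambda^{-2\alpha}.$$
Choose $C_1$ so that $e^{-cC_1} \leq 2^{-2\alpha-1}$. If $F_j$ denotes $2^{2\alpha j}$ times the value of $E_q$ at the end of stage $j$, then $F_j \leq F_{j-1}/2 + C$. Hence $F_j$ is bounded, and $E_q \leq C\lambda^{-2\alpha}$ throughout each stage.

If step $Q$ belongs to the stage with parameter $\lambda$, summing the stage lengths gives $Q \leq C(\lambda^{d-1} + \sigma^2\lambda^{2\alpha+d-1})$. One of the two terms is at least $cQ$, so $\lambda^{-\alpha} \leq C\,\Rcal(Q,\sigma)$. This proves Theorem~\ref{Thm:Rays}. \qed

\section{Proof of Theorem~\ref{Thm:Lower}}
\label{App:Lower}

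Choose Cartesian coordinates $z = (s,t) \in \R^{d-1}\times\R$ so that the origin lies in $\Omega$ and the given hyperplane is $\{t = 0\}$. The sources stay at a positive distance from this hyperplane. Hence every ray that meets $\Omega$ in a sufficiently thin slab around it satisfies
\begin{equation}
\label{Eq:Slope}
|dt/dr| \geq c.
\end{equation}
Let $\xbm^\circ$ be the indicator of a smooth convex body in $\Omega\cap\{t \leq 0\}$ whose boundary contains a flat face $\{t = 0, |s| \leq 3r_0\}$. For small $\rho$, this image lies in $\Pcal$. So does every image obtained by replacing the face with the graph of a function that is supported in $\{|s| \leq 2r_0\}$ and has small $W^{\alpha,\infty}$ norm.

\emph{Part (a).} We use Assouad's method~\cite{Tsybakov2009}. For small $\delta$, place $n \asymp \delta^{1-d}$ disjoint smooth bumps of width $\delta$ and height $c\delta^\alpha$ on the face. Let $U_k$ be the region under the $k$th bump, so that $|U_k| \asymp \delta^{\alpha+d-1}$. The images $\xbm_b = \xbm^\circ + \sum_k b_k\mathbf{1}_{U_k}$, with $b \in \{0,1\}^n$, lie in $\Pcal$. By~\eqref{Eq:Slope}, any ray meets at most $C$ of the regions, each in a length at most $C\delta^\alpha$.

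Let $P_b$ be the law of the chosen rays and the observations, and let $b^{(k)}$ be $b$ with its $k$th bit flipped. Let $n_k$ count the chosen rays that meet $U_k$, so that $\sum_k n_k \leq CQ$. The experiments for $b$ and $b^{(k)}$ can be coupled to agree until a ray meets $U_k$. For $\sigma > 0$, the chain rule also bounds their relative entropy by $C\delta^{2\alpha}\E_b[n_k]/\sigma^2$. By the inequalities of Pinsker and Jensen,
$$\frac{1}{n}\sum_k\mathrm{TV}(P_b,P_{b^{(k)}}) \leq C\min\left\{Q\delta^{d-1}, \ \sqrt{Q\delta^{2\alpha+d-1}/\sigma^2}\right\}.$$
The right side is at most $1/2$ for $\delta = c\max\{Q^{-1/(d-1)}, (\sigma^2/Q)^{1/(2\alpha+d-1)}\}$ with small $c$. Since $\int_{U_k}(|\widehat{\xbm}| + |\widehat{\xbm} - 1|) \geq |U_k|$, the error averaged over $b$ is at least
$$2^{-n}\sum_b\sum_k\frac{|U_k|}{2}\left(1 - \mathrm{TV}(P_b,P_{b^{(k)}})\right) \geq c\,\delta^\alpha \geq c\,\Rcal(Q,\sigma).$$

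\emph{Part (b).} For small $c$, the images $\xbm^\circ$ and $(1 + c\eta)\xbm^\circ$ lie in $\Pcal$, and each of their views differs by at most $\eta$. They can produce the same data, and their $L^1$ distance is of order $\eta$.

\emph{Part (c).} Fix a small $t_0 > 0$ and a smooth cutoff $\vartheta(s)$ that equals one for $|s| \leq r_0$ and vanishes for $|s| \geq 2r_0$. For $|t'| \leq t_0$, let $\xbm_{t'} \in \Pcal$ have the graph of $t'\vartheta$ as its face. Let $f$ be smooth and supported in $\{|s| < r_0, |t| < t_0/2\}$, with small $C^\alpha$ norm. Inside $\{|s| < r_0, |t| < 2t_0\}$, replace the region $\{t < t'\}$ by $\{t + f < t'\}$. By the implicit function theorem, this gives another image $\xbm_{t'}^f \in \Pcal$. Moreover,
$$\frac{1}{2t_0}\int_{-t_0}^{t_0}\left(\xbm_{t'} - \xbm_{t'}^f\right)dt' = \frac{f}{2t_0}.$$
Take $f = c\lambda^{-\alpha}\zeta(z)\cos(\lambda t)$, where $\zeta$ is a fixed smooth bump and $\lambda$ is large. Then $\|f\|_{L^1} \geq c\lambda^{-\alpha}$. By~\eqref{Eq:Slope}, repeated integration by parts along each ray gives $\sup_\theta\|\Abm_\theta f\| \leq C_k\lambda^{-k}$ for every $k$.

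Approximating the two averages by Riemann sums in $L^2$, we obtain $\xbm$ and $\xbm'$ in the convex hull of $\Pcal$ with
$$\|\xbm - \xbm'\|_{L^1} \geq c\lambda^{-\alpha} \quad\text{and}\quad \sup_\theta\|\Abm_\theta(\xbm - \xbm')\| \leq C_k\lambda^{-k}.$$
This rules out every H\"older estimate. By convexity of the norm, an affine estimator has the same worst-case error on $\Pcal$ as on its convex hull. At the noise level $\eta = C_k\lambda^{-k}$, the two images can produce the same data, so this error is at least $c\lambda^{-\alpha}/2$. Taking $k > \alpha/\tau$ completes the proof. \qed

\end{document}
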